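# The Number of Nonexpansive Mappings Needed to Describe a Common Fixed Point Set without Strict Convexity

Claude

*Autonomous unpublished manuscript*

In a strictly convex Banach space, a nonempty common fixed point set of finitely many nonexpansive mappings is the fixed point set of one $W$-mapping. We ask how many mappings are needed without strict convexity. In dimension $d$, we prove that $d+1$ convex combinations always suffice, whereas $W$-mappings may give no reduction at all. For every $d\ge5$, we construct a norm on $\mathbf R^d$ and $d-1$ nonexpansive mappings whose common fixed point set is not that of any $d-2$ nonexpansive mappings of the space. In a uniformly smooth renorming of $\ell_2$, we construct a sequence that no finite family can replace. For finite semialgebraic families on closed convex subsets of a finite-dimensional space that is not strictly convex, we determine the worst-case number of convex combinations exactly, in terms of cylinders in the unit sphere.

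## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed, and convex. We consider families $\mathcal S$ of nonexpansive self-mappings of $C$, that is, mappings with $\|Sx-Sy\|\le\|x-y\|$. The set of their common fixed points is denoted by $\mathrm{Fix}(\mathcal S)$ and is always assumed nonempty. We say that $T_1,\dots,T_r$ *describe* a set $F$ if

$$F=\bigcap_{j=1}^r\mathrm{Fix}(T_j).\tag{1}$$

In 1973, Bruck [1] proved that, if $X$ is strictly convex and $\mathcal S$ is countable, then one convex combination of its members describes $\mathrm{Fix}(\mathcal S)$. In 1999, Atsushiba and Takahashi [2] associated with $S_1,\dots,S_N$ and $\mu_1,\dots,\mu_N\in(0,1)$ the $W$-mapping

$$U_0=I,\qquad U_k=\mu_kS_kU_{k-1}+(1-\mu_k)I,\qquad W=U_N.\tag{2}$$

Again, $\mathrm{Fix}(W)=\bigcap_k\mathrm{Fix}(S_k)$ when $X$ is strictly convex [3]. Ceng et al. [4, Proposition 8] state this fact for Banach spaces, and it allows their hybrid scheme to handle $N$ fixed point constraints through a single operator.

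Without strict convexity, the closest results known to us assume commutativity. Bruck [5] showed that the common fixed point set of a commuting family is a nonexpansive retract, for instance when $C$ is compact. Suzuki characterized the common fixed points of commutative semigroups [6] and proved that two members describe those of a continuous one-parameter semigroup [7].

For noncommuting families one mapping is not enough. In $\ell_\infty^2$ the graph of every $1$-Lipschitz function is the fixed point set of a nonexpansive mapping. Two graphs may have a disconnected intersection, while the fixed point set of one such mapping is a retract [1]. However, two mappings suffice when $C=X=\ell_\infty^d$. Indeed, with $F=\mathrm{Fix}(\mathcal S)$, McShane's extensions [8]

$$(T^+x)_i=\inf_{p\in F}\,(p_i+\|x-p\|),\qquad (T^-x)_i=\sup_{p\in F}\,(p_i-\|x-p\|)\tag{3}$$

are nonexpansive, fix $F$, and satisfy $T^-\le S\le T^+$ coordinatewise for all $S\in\mathcal S$. This suggests the following question.

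*Problem 1.* Let $N(X)$ be the least $r$ such that, for every $C\subset X$ and every $\mathcal S$, some $r$ nonexpansive self-mappings of $C$ describe $\mathrm{Fix}(\mathcal S)$. These mappings need not be built from $\mathcal S$. Is $N(X)$ bounded by an absolute constant? If not, how does it grow with the dimension?

We show that the answer to the first question is negative and that

$$d-1\le\max_{\dim X=d}N(X)\le d+1,\qquad d\ge5.\tag{4}$$

We also show that $N(X)=\infty$ for some uniformly smooth spaces arbitrarily close to $\ell_2$.

For finite semialgebraic families in finite dimensions, we refine the upper bound to $\mathrm{cyl}(X)+2$, where the cylinder index $\mathrm{cyl}(X)$ vanishes exactly for strictly convex spaces. For convex combinations this bound is attained in every space with $\mathrm{cyl}(X)\ge1$. For arbitrary nonexpansive mappings it is attained in some space of each index at least $2$.

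The bound $d+1$ follows the idea of Kronecker's theorem that $d+1$ equations define an algebraic set in $d$-space (see [9]). The main contribution is the lower bound. We construct a norm for which any $n+1$ mappings describing a suitable set yield a fiberwise embedding into $\mathbf R^n$. We then exclude such embeddings by a parametrized form of the deleted join argument for the van Kampen–Flores theorem (see [10]). For $d=5$, the obstruction is the nonplanarity of the graph $K_{3,3}$.

## 2. Preliminaries

Hilbert norms are denoted by $|\cdot|$, and measure means Lebesgue measure or its countable product. A mapping is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

*Definition 2.* Let $\dim X=d<\infty$. The *cylinder index* $\mathrm{cyl}(X)$ is the largest dimension of a subspace $Y$ for which there are $w\notin Y$ and $\varepsilon>0$ with

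$$\|\xi+\lambda w\|=\|\xi\|,\qquad \forall\,\xi\in Y,\ |\lambda|\le\varepsilon\|\xi\|.\tag{5}$$

Thus $0\le\mathrm{cyl}(X)\le d-1$ and $\mathrm{cyl}(\ell_\infty^d)=d-1$. The index is $0$ exactly when the unit sphere contains no segment. By convexity in $\lambda$, (5) implies $\|\xi+\lambda w\|\ge\|\xi\|$ for all $\xi\in Y$ and $\lambda\in\mathbf R$.

We use the following standard facts.

**Lemma 3.**

(i) (See [11, 3.2.2 and 3.2.3].) *If $A\subset\mathbf R^d$ is $\sigma$-compact, $g:A\to\mathbf R^d$ is locally Lipschitz, and $g(A)$ has positive measure, then $g$ has a Lipschitz right inverse on a set of positive measure.*

(ii) (See [12, Chapters 6 and 7].) *If the image of a semialgebraic mapping into $\mathbf R^r$ has positive measure, then the mapping has a $C^1$ right inverse on some ball.*

(iii) (Borsuk–Ulam; see [10].) *A continuous mapping from a sphere centered at the origin of $\mathbf R^{n+1}$ into $\mathbf R^n$ takes equal values at some pair of antipodal points.*

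Let $\mathcal S=\{S_k\}_{k\in J}$, where $J=\{1,\dots,N\}$ or $J=\{1,2,\dots\}$. For $\omega\in[1,2]^J$ put

$$T_\omega=\frac{\sum_k2^{-k}\omega_kS_k}{\sum_k2^{-k}\omega_k},\qquad D_k=2^{-k}(S_k-I),\qquad D_\omega=\sum_k\omega_kD_k.\tag{6}$$

Since $\mathrm{Fix}(\mathcal S)\neq\emptyset$, the series converge uniformly on bounded sets. The convex combination $T_\omega$ is a nonexpansive self-mapping of $C$, and $\mathrm{Fix}(T_\omega)$ is the zero set of the Lipschitz mapping $D_\omega$.

**Lemma 4.** *If $\omega,\omega'\in[1,2]^J$, $x,x'\in\mathrm{Fix}(T_\omega)$, and $|\theta|\le1/8$, then*

$$\|x'-x+\theta(D_{\omega'}x'-D_{\omega'}x)\|=\|x'-x\|.\tag{7}$$

*Proof.* The numbers $a_k=2^{-k}(\omega_k/4+\theta\omega_k')$ are nonnegative and have sum at most $1$. Since $D_\omega x=D_\omega x'=0$, the vector on the left equals

$$\Big(1-\sum_ka_k\Big)(x'-x)+\sum_ka_k(S_kx'-S_kx).$$

Its norm is therefore at most $\|x'-x\|$. The vectors for $\theta$ and $-\theta$ have midpoint $x'-x$, so equality holds. □

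Once an index $i\in J$ is fixed, $\omega[s]$ denotes $\omega$ with its $i$th entry replaced by $s$.

**Lemma 5.** *Let $\dim X<\infty$, $i\in J$, $n\ge1$, and $\omega^0,\dots,\omega^n\in[1,2]^J$. Suppose that $B\subset[1,2]^n$ has positive measure and that a Lipschitz mapping $x:B\to C$ satisfies*

$$D_ix(t)\ne0,\qquad x(t)\in\mathrm{Fix}(T_{\omega^0})\cap\bigcap_{j=1}^n\mathrm{Fix}(T_{\omega^j[t_j]}),\qquad\forall t\in B.\tag{8}$$

*Then $\mathrm{cyl}(X)\ge n$.*

*Proof.* Extend $x$ to a Lipschitz mapping $\mathbf R^n\to X$. By Rademacher's theorem, it has a derivative $L$ at some density point $t\in B$. Put $w=D_ix(t)$.

For $t'\in B$ and $\omega'=\omega^j[t_j']$, we have $D_{\omega'}x(t')=0$ and $D_{\omega'}x(t)=(t_j'-t_j)w$. Applying Lemma 4 with $\omega=\omega^0$ for each $j$ gives

$$\|x(t')-x(t)+\lambda w\|=\|x(t')-x(t)\|,\qquad|\lambda|\le\tfrac18\|t'-t\|_\infty.\tag{9}$$

Let $\tau\in\mathbf R^n\setminus\{0\}$. By density we may take $t'=t+s\tau+o(s)$ as $s\downarrow0$. Dividing by $s$ and passing to the limit yields

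$$\|L\tau+\lambda w\|=\|L\tau\|,\qquad|\lambda|<\tfrac18\|\tau\|_\infty.\tag{10}$$

This is impossible if $L\tau\in\mathbf Rw$. Hence $Y=L\mathbf R^n$ has dimension $n$ and does not contain $w$. Since $L$ is bounded, (10) implies (5). □

We next define the spaces used for the lower bounds. Let $H_0$ be a real Hilbert space, and put

$$H=H_0\oplus\mathbf R^3,\qquad\Pi=\{y\in\mathbf R^3:y_1+y_2+y_3=0\}.$$

Write $h=(z,x_1,x_2,x_3)\in H$, and let $e_i\in H$ be the unit vector of the coordinate $x_i$.

*Definition 6.* An equivalent norm on $H\oplus\Pi$ is *adapted* if, for some $\nu>0$,

(N1) $\|(h,y)\|\ge|h|$;

(N2) $\|(h,y)\|=|h|$ whenever $|y_i|\le\nu|h-x_ie_i|$ for $i=1,2,3$;

(N3) $\|(se_i,y)\|\le|s|$ implies $y_i=0$, for $i=1,2,3$ and $s\in\mathbf R$.

**Lemma 7.** *Define*

$$\|(h,y)\|^2=\max\Big\{|h|^2,\ \tfrac12|h|^2+|y|^2,\ x_1^2+y_1^2,\ x_2^2+y_2^2,\ x_3^2+y_3^2\Big\}.\tag{11}$$

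(i) *This is an adapted norm.*

(ii) *If $d=\dim(H\oplus\Pi)<\infty$, its cylinder index is at most $d-3$.*

(iii) *There are uniformly smooth adapted norms whose ratio to the Hilbert norm is uniformly as close to $1$ as desired.*

*Proof.* (i) The expression is a maximum of continuous seminorms, one of which is an equivalent norm. Conditions (N1) and (N3) are immediate, and (N2) holds with $\nu=1/3$.

(ii) Let $Y,w$ satisfy (5). For $v\in(Y\oplus\mathbf Rw)\setminus\mathbf Rw$, the function $\lambda\mapsto\|v+\lambda w\|$ has more than one minimizer. It suffices to find a three-dimensional subspace $E\ni w$ such that the minimizer is unique for all $v\in E$. Then $E\cap(Y\oplus\mathbf Rw)=\mathbf Rw$, whence $\dim Y\le d-3$.

If $w=(0,y^0)$, choose $i$ with $y_i^0\ne0$ and take $E=\mathbf Re_i\oplus\Pi$. On $E$ the squared norm is $\max\{x_i^2+y_i^2,\ x_i^2/2+|y|^2\}$, which is strictly convex along $w$.

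If $w=(h^0,y^0)$ with $h^0\ne0$, take $E=\mathbf Rw\oplus H'$, where $H'\subset H$ is a plane orthogonal to $h^0$. For $h\in H'$ we have $\|(h,0)+\lambda w\|^2\ge|h|^2+\lambda^2|h^0|^2$, with equality at $\lambda=0$.

(iii) Let $B$ be the unit ball of (11) and $B_2$ the Hilbert unit ball. For $0<\tau<1$, consider the norm with unit ball $B^\tau=(1-\tau)B_2+\tau B$. This set is weakly compact and tends to $B_2$ in Hausdorff distance as $\tau\to0$. The dual norm is the sum of a Hilbert norm and an equivalent norm, so it is uniformly convex. The norm itself is thus uniformly smooth.

Condition (N1) is clear. The identity $(h,y)=(1-\tau)(h,0)+\tau(h,y/\tau)$ gives (N2) with $\nu=\tau/3$. Finally, let $(e_i,y)=(1-\tau)p+\tau q$ with $p\in B_2$ and $q\in B$. By strict convexity of $H$, both $p$ and $q$ have $H$-component $e_i$. Hence $p=(e_i,0)$ and $q=(e_i,y/\tau)$, so $y_i=0$. This gives (N3). □

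## 3. Main Results

We first treat convex combinations and $W$-mappings, and then arbitrary nonexpansive mappings.

**Theorem 8.** *Let $\dim X=d<\infty$ and let $\mathcal S=\{S_k\}_{k\in J}$ be a finite or countable family of nonexpansive self-mappings of $C$ with a common fixed point. Assume one of the following:*

(i) *$r=d+1$;*

(ii) *$r=d$ and $\mathrm{cyl}(X)\le d-2$;*

(iii) *$r=\mathrm{cyl}(X)+2$, $J$ is finite, and every $S_k$ is semialgebraic.*

*Then, for almost every $(\omega^1,\dots,\omega^r)$, the mappings $T_{\omega^1},\dots,T_{\omega^r}$ describe $\mathrm{Fix}(\mathcal S)$. In particular, $N(X)\le d+1$.*

*Proof.* *Step 1.* We reduce the assertion to the measure of an image.

Every $T_\omega$ fixes $\mathrm{Fix}(\mathcal S)$. The complement of this set in $C$ is covered by the countably many sets

$$U=\{x\in C:\ell(D_ix)\ne0\},$$

where $i\in J$ and $\ell$ is a coordinate functional. Fix $i$ and $\ell$. The tuples of weights for which the $T_{\omega^j}$ have a common fixed point in $U$ form a projection of a $\sigma$-compact set, so they form a measurable set. We must show that it is null.

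By Fubini's theorem, we may fix all entries of the weights except the $i$th ones. Let $A$ be the $\sigma$-compact set of $x\in U$ for which some $t\in[1,2]^r$ satisfies $D_{\omega^j[t_j]}x=0$ for all $j$. Applying $\ell$ shows that $t=g(x)$, where

$$g_j(x)=-\frac{\sum_{k\ne i}\omega_k^j\,\ell(D_kx)}{\ell(D_ix)}.\tag{12}$$

The mapping $g:A\to\mathbf R^r$ is locally Lipschitz, and it remains to show that $g(A)$ is null.

*Step 2.* We treat the three cases.

In case (i), the claim follows from $r>d$. In cases (ii) and (iii), suppose that $g(A)$ has positive measure. By Lemma 3 (i) or (ii), respectively, $g$ has a Lipschitz right inverse on a set of positive measure. For some value $s$ of the last coordinate, the corresponding slice of that set has positive measure in $\mathbf R^{r-1}$. Lemma 5, with $\omega^0=\omega^r[s]$, gives $\mathrm{cyl}(X)\ge r-1$. This contradicts the assumption in both cases.

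Finally, by the Lindelöf property, every family has a countable subfamily with the same common fixed points. Thus (i) gives $N(X)\le d+1$. □

**Theorem 9.** *Let $\dim X<\infty$ and $c=\mathrm{cyl}(X)\ge1$. There is a subspace $C$ of dimension $c+1$ with the following properties.*

(i) *Some $c+2$ semialgebraic nonexpansive self-mappings of $C$ have a nonempty common fixed point set that is not described by $c+1$ mappings obtained from them and $I$ by compositions, convex combinations, and pointwise limits.*

(ii) *For every $N\ge2$, some $N$ nonexpansive self-mappings of $C$ have a nonempty common fixed point set that is not described by fewer than $N$ $W$-mappings, whatever weights and finite lists of these mappings are used in (2).*

*Proof.* Take $Y,w,\varepsilon$ as in (5) with $\dim Y=c$, and let $C=Y\oplus\mathbf Rw$. For an $\varepsilon$-Lipschitz function $f:Y\to\mathbf R$, define

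$$S_f(\xi+sw)=\xi+f(\xi)w.\tag{13}$$

By (5) and the observation following it, $S_f$ is nonexpansive. Its fixed point set is the graph of $f$. Moreover, $S_fU=S_f$ whenever $U$ preserves the component $\xi$.

(i) Identify $Y$ with $\mathbf R^c$ and define the semialgebraic Lipschitz mapping

$$\theta(\xi)=\min\{1,(2-\|\xi\|_1)_+\}\,(1-\|\xi\|_1,\ \xi)\in\mathbf R^{c+1}.\tag{14}$$

Its values for $\|\xi\|_1\le1$ are nonzero and meet every line through the origin. Take $f_0=0$ and $f_k=\delta\theta_k$ for $1\le k\le c+1$, with $\delta>0$ small. The common fixed point set of the $S_{f_k}$ is $F=\{\xi\in Y:\theta(\xi)=0\}\neq\emptyset$.

The mappings $sI+(1-s)S_f$, with $s\in[0,1]$ and $f\in\mathrm{conv}\{f_0,\dots,f_{c+1}\}$, form a class closed under the three operations. Each of them fixes the graph of some function $\langle a,\theta\rangle$ with $a\in\mathbf R^{c+1}$. Given $c+1$ such vectors $a^0,\dots,a^c$, choose $\xi$ so that $\theta(\xi)$ is nonzero and orthogonal to all $a^j-a^0$. The $c+1$ graphs then meet above $\xi$ at a point outside $F$.

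(ii) Take nonzero $\varepsilon$-Lipschitz functions $f_1,\dots,f_N$ with disjoint compact supports. A $W$-mapping whose outermost member is $S_{f_k}$ equals $\mu S_{f_k}+(1-\mu)I$. Among fewer than $N$ such mappings, some $S_{f_i}$ is never outermost. A point $\xi\in Y$ with $f_i(\xi)\neq0$ is then fixed by all of them, but not by $S_{f_i}$. □

By (3), examples of this kind need not resist replacement by other nonexpansive mappings. We now construct sets that do.

Let $X=H\oplus\Pi$ carry an adapted norm, and let $Z\subset H_0$ be nonempty, compact, and convex. Let $\kappa=(\kappa_j)_{j\in J}$ consist of Lipschitz functions $\kappa_j:Z\times[0,1]\to\mathbf R$ with $\kappa_j(z,0)=\kappa_j(z,1)$. Put $Q=Z\times[0,1]^3$ and

$$\begin{aligned}
F_0&=\{(z,x_1,x_2,x_3)\in Q:\kappa(z,x_1)=\kappa(z,x_2)=\kappa(z,x_3)\},\\
F&=F_0\times\{0\}\subset X,\\
G&=\{(z,\kappa(z,t)):z\in Z,\ t\in[0,1]\}\subset Z\times\mathbf R^J.
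\end{aligned}\tag{15}$$

These sets are nonempty and compact, with $\mathbf R^J$ carrying the product topology. A *fiber* of $G$ is the set of its points with a given $z$.

**Proposition 10.** *In this setting the following hold.*

(i) *$F$ is the common fixed point set of nonexpansive mappings $S_j:X\to X$, $j\in\{0\}\cup J$.*

(ii) *If nonexpansive mappings $T_0,\dots,T_n:X\to X$ describe $F$, then some continuous mapping $\Phi:G\to\mathbf R^n$ is injective on every fiber.*

*Proof.* *Step 1.* We construct the mappings in (i).

Set $\kappa_0=0$. Let $k_j$ be a positive multiple of $\kappa_j$ with Lipschitz constant at most $\nu/2$, and define $\Delta_j:Q\to\Pi$ by

$$\Delta_j(h)=\big(k_j(z,x_2)-k_j(z,x_3),\ k_j(z,x_3)-k_j(z,x_1),\ k_j(z,x_1)-k_j(z,x_2)\big).\tag{16}$$

Its $i$th component is independent of $x_i$ and is $\nu$-Lipschitz in the remaining variables. By (N2), $h\mapsto(h,\Delta_j(h))$ is an isometry of $Q$ into $X$. Let $P$ be the metric projection of $H$ onto $Q$. By (N1), the mapping

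$$S_j(h,y)=(Ph,\Delta_j(Ph))\tag{17}$$

is nonexpansive. Its fixed point set is the graph of $\Delta_j$, and these graphs intersect in $F$.

*Step 2.* We show that every nonexpansive $T$ fixing $F$ acts on a compact convex set of graphs.

Let $\mathcal A$ consist of the mappings $\delta:Q\to\Pi$ that vanish on $F_0$ and satisfy

$$\|(h-h',\ \delta(h)-\delta(h'))\|\le|h-h'|,\qquad\forall h,h'\in Q.\tag{18}$$

This set contains $0$, is convex, and is compact in the uniform norm by the Arzelà–Ascoli theorem.

Let $\delta\in\mathcal A$, $h\in Q$, and $T(h,\delta(h))=(\bar h,\bar y)$. For $f\in F_0$,

$$|\bar h-f|\le\|T(h,\delta(h))-T(f,0)\|\le\|(h-f,\delta(h))\|\le|h-f|.\tag{19}$$

Thus the affine function $f\mapsto|\bar h-f|^2-|h-f|^2$ is nonpositive on $\mathrm{conv}\,F_0$. Since $F_0\supset Z\times\{0,1\}^3$, this convex hull is $Q$. Taking $f=h$ gives $\bar h=h$. We may therefore write

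$$T(h,\delta(h))=(h,(\widehat T\delta)(h)).\tag{20}$$

Because $T$ is nonexpansive and fixes $F$, the mapping $\widehat T$ sends $\mathcal A$ continuously into itself.

*Step 3.* We express $F_0$ as a common zero set of $n$ mappings.

By Schauder's theorem, $\widehat T_0\delta_0=\delta_0$ for some $\delta_0\in\mathcal A$. Put $\eta_j=\widehat T_j\delta_0-\delta_0$ for $1\le j\le n$. Each $\eta_j$ vanishes on $F_0$. Conversely, if all $\eta_j(h)=0$, then $(h,\delta_0(h))$ is fixed by $T_0,\dots,T_n$, so $h\in F_0$.

*Step 4.* We construct $\Phi$.

For $i=1,2,3$, collect the $i$th components of $\eta_1,\dots,\eta_n$ into $\eta^i:Q\to\mathbf R^n$. By (18) and (N3), $\eta^i$ does not depend on $x_i$. Suppressing $z$, we have

$$\eta^1(x_2,x_3)+\eta^2(x_1,x_3)+\eta^3(x_1,x_2)=0.\tag{21}$$

Also $\eta^i(t,t)=0$, because $(z,t,t,t)\in F_0$. Define the continuous mapping $\varphi(z,t)=-\eta^2(t,0)$. Equation (21) at $(t,t,0)$ gives $\eta^1(t,0)=\varphi(z,t)$. At $(s,t,0)$ it then gives

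$$\eta^3(s,t)=\varphi(z,s)-\varphi(z,t).\tag{22}$$

At the point $(z,s,t,t)$ we have $\eta^1=0$ and $\eta^2=-\eta^3$. Hence, by Step 3,

$$\varphi(z,s)=\varphi(z,t)\iff(z,s,t,t)\in F_0\iff\kappa(z,s)=\kappa(z,t).\tag{23}$$

So $\Phi(z,\kappa(z,t))=\varphi(z,t)$ is well defined and injective on fibers. It is continuous because the continuous surjection from the compact space $Z\times[0,1]$ onto the Hausdorff space $G$ is a quotient map. □

**Theorem 11.** *For every $d\ge5$ there are a $d$-dimensional space $X$ with $\mathrm{cyl}(X)=d-3$ and $d-1$ semialgebraic nonexpansive self-mappings of $X$ whose common fixed point set is nonempty, compact, and not described by any $d-2$ nonexpansive self-mappings of $X$. Consequently, (4) holds.*

*Proof.* *Step 1.* We choose the data in (15).

Let $m=d-5$ and $H_0=\mathbf R^m$, and give $X=H\oplus\Pi$ the norm (11). Put

$$Z=\Big\{z\in\mathbf R^m:z_i\ge0,\ \sum_iz_i\le1\Big\},\qquad z_0=1-\sum_{i=1}^m z_i.$$

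Let $p_i=(i,0,0)$ and $q_k=(0,k,1)$ for $i,k\in\{1,2,3\}$. The union $K$ of the nine segments $[p_i,q_k]$ is a copy of $K_{3,3}$ in $\mathbf R^3$. Choose a closed piecewise affine curve $(\gamma,\sigma):[0,1]\to\mathbf R^3\times\mathbf R^m$ whose image contains $K\times\{-1,1\}^m$. Define

$$\kappa(z,t)=\big(z_0\gamma(t),\ z_1\sigma_1(t),\dots,z_m\sigma_m(t)\big)\in\mathbf R^{m+3}.\tag{24}$$

Formula (17) gives $m+4=d-1$ semialgebraic nonexpansive mappings describing $F$. Moreover,

$$(z,\ z_0g,\ \zeta)\in G\quad\text{whenever } z\in Z,\ g\in K,\ |\zeta_i|=z_i\ \ (1\le i\le m).\tag{25}$$

Suppose that $d-2$ nonexpansive mappings describe $F$. By Proposition 10, some continuous $\Phi:G\to\mathbf R^{m+2}$ is injective on fibers.

*Step 2.* We construct a mapping to which the Borsuk–Ulam theorem applies.

For $u\in\Pi$, let $u^\circ$ be obtained by subtracting the median of the three coordinates from each coordinate. The mapping $u\mapsto u^\circ$ is continuous and odd, and it vanishes only at $u=0$. The positive part $(u^\circ)_+$ has at most one nonzero coordinate.

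For $v=(u,u',\zeta)$ in the $(m+4)$-dimensional space $\Pi\times\Pi\times\mathbf R^m$, put $\alpha=(u^\circ)_+$, $\beta=((u')^\circ)_+$, and

$$a(v)=\sum_i\alpha_i+\sum_k\beta_k,\qquad b(v)=\sum_i\alpha_ip_i+\sum_k\beta_kq_k,\qquad\rho(v)=a(v)+\|\zeta\|_1.\tag{26}$$

Then $b(v)\in a(v)K$. The pair $(a,b)$ determines $(\alpha,\beta)$: the value $a$ and the third coordinate of $b$ determine the two masses, and the first two coordinates of $b$ determine their positions. By (25), when $\rho(v)>0$,

$$g(v)=\rho(v)^{-1}\big((|\zeta_1|,\dots,|\zeta_m|),\ b(v),\ \zeta\big)\in G.\tag{27}$$

Define

$$\Psi(v)=\big(a(v),\ \rho(v)\Phi(g(v))\big)\in\mathbf R^{m+3},\tag{28}$$

with $\Psi(v)=0$ when $\rho(v)=0$. Since $\Phi$ is bounded, $\Psi$ is continuous.

*Step 3.* We derive a contradiction.

By Lemma 3 (iii), $\Psi(v)=\Psi(-v)$ for some $v\ne0$. Then $a(v)=a(-v)$, so $\rho(v)=\rho(-v)$. This number is positive. Otherwise $\zeta$ and the positive and negative parts of $u^\circ$ and $(u')^\circ$ would all vanish, giving $v=0$.

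Thus $g(v)$ and $g(-v)$ lie in the same fiber and have the same image under $\Phi$. They must coincide, so $\zeta=0$ and $b(v)=b(-v)$. It follows that $v$ and $-v$ have the same $\alpha$ and $\beta$. In other words, each of $u^\circ$ and $(u')^\circ$ has equal positive and negative parts. Hence $u=u'=0$, contrary to $v\ne0$.

Finally, Lemma 7 (ii) gives $\mathrm{cyl}(X)\le d-3$. Theorem 8 (iii), applied to the family just constructed, gives $\mathrm{cyl}(X)+2\ge d-1$. □

**Theorem 12.** *For every $\epsilon>0$, the space $\ell_2$ has a uniformly smooth norm, within a factor $1+\epsilon$ of the usual norm, with the following property. Some sequence of nonexpansive self-mappings has a nonempty compact common fixed point set that is not described by any finite number of nonexpansive self-mappings.*

*Proof.* Take $H_0=\ell_2$, identify $H\oplus\Pi$ with $\ell_2$, and choose a norm from Lemma 7 (iii). Let $Z=\{z\in\ell_2:0\le z_j\le2^{-j}\text{ for all }j\}$, and put

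$$\sigma_j(t)=\max\{-1,\min\{1,\ 2\cos(2\pi6^jt)\}\},\qquad\kappa_j(z,t)=z_j\sigma_j(t),\qquad j\ge1.\tag{29}$$

The function $\sigma_j$ takes each of the values $\pm1$ on intervals of length $6^{-j}/3$. This length is two periods of $\sigma_{j+1}$, so each such interval contains a corresponding interval of either sign for $\sigma_{j+1}$. By induction, $(\sigma_1,\dots,\sigma_m)$ takes every value in $\{-1,1\}^m$. Therefore $G$ contains $((|\zeta_j|)_j,\zeta)$ for every finitely supported $\zeta$ with $|\zeta_j|\le2^{-j}$.

Proposition 10 (i) supplies a sequence with common fixed point set $F$. If $n+1$ nonexpansive mappings described $F$, part (ii) would give a continuous $\Phi:G\to\mathbf R^n$ injective on fibers. On a small sphere in $\mathbf R^{n+1}$, the mapping $\zeta\mapsto\Phi((|\zeta_j|)_j,\zeta)$ would then separate all antipodal pairs. This contradicts Lemma 3 (iii). □

*Remark 13.* The role of strict convexity in [1, 3] and [4, Proposition 8] can now be described as follows.

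(i) In a finite-dimensional space that is not strictly convex, the number of $W$-mappings required is unbounded (Theorem 9 (ii)).

(ii) In such a space, the worst-case number of convex combinations for finite semialgebraic families is exactly $\mathrm{cyl}(X)+2$. For general families it is $d+1$ if and only if $\mathrm{cyl}(X)=d-1$ (Theorems 8 and 9).

(iii) Allowing arbitrary nonexpansive mappings saves at most two from $d+1$ in the worst space of dimension $d\ge5$ (Theorem 11). In infinite dimensions, uniform smoothness does not guarantee a reduction to finitely many mappings (Theorem 12).

We have not determined which of the three values in (4) is the maximum, nor whether Theorem 8 (iii) holds without the semialgebraic assumption.
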